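\documentclass[a4paper,10pt,twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\slope}{sl}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\inter}{int}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\thispagestyle{empty}
\noindent\rule{\textwidth}{1pt}

\vspace*{5mm}
\noindent{\bf\large When Is Summability Automatic? \\[2mm]
The Length of Optimal Trajectories in Analytic \\[2mm]
Control Problems with Infinite Horizon} \\[20mm]
{\bf Preface} \\[2mm]
Tauchnitz proved a maximum principle with state constraints and boundary conditions at infinity for optimal processes whose dynamics is summable over the half-line. This paper asks when that hypothesis follows from optimality. \\[2mm]
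I consider driftless systems of constant rank whose dynamics, potential and state constraints are autonomous and real analytic. The integrand is the sum of the potential and an adjustment cost comparable to a power of the size of the control. It is multiplied by an arbitrary positive integrable weight. If the system is holonomic, in a sense that allows irreversible directions, then every convergent strong local minimizer has finite length. So does every bounded global minimizer with free right endpoint. Neither convexity nor any regularity of the weight is needed. \\[2mm]
For analytic, strongly convex control costs and compact convex control sets with the origin in their interior, the answer is complete. Convergent strong local minimizers have finite length for all weights, analytic potentials and analytic state constraints if and only if the control distribution is involutive and rest is the cheapest control. \\[2mm]
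Finally, for fully actuated systems with adjustment costs on a compact subanalytic state set, the length of a global minimizer is bounded by a constant that depends neither on the weight, nor on the horizon, nor on the boundary conditions. \\[5mm]

\newpage
\tableofcontents

\newpage
\section{The Length of Optimal Trajectories over an Infinite Horizon}
An optimal plan over an infinite horizon is often expected to settle down, and a boundary condition at infinity may even prescribe its limit. But a path can converge while the total amount of adjustment along it is infinite, just as an integral can converge without converging absolutely.

This distinction matters in the maximum principle of Tauchnitz \cite{Tauchnitz,Tauchnitz2}. It is formulated in the space of continuous functions with a limit at infinity and admits a general integrable weight, for instance an unbounded Weibull density. It requires, however, that the right-hand side of the dynamics and its linearization be summable along the optimal process, together with a uniform estimate for the remainder. These are conditions on the unknown solution. We look for conditions on the data that imply them.

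The stability of optimal paths has a long history in growth theory. Magill \& Scheinkman \cite{Magill} treat symmetric variational problems with a constant discount rate, and Mitra \cite{Mitra} treats variable discount rates in a concave model. For nonconvex potentials, Huang, Kalise \& Kouhkouh \cite{Huang} show that optimal paths enter a neighbourhood of the global minimizers when the discount rate is small. Cristoferi \& Gravina \cite{Cristoferi} bound the Euclidean length of geodesics of degenerate metrics whose potential is quadratic near finitely many wells.

The model for our answer is the theorem of {\L}ojasiewicz \cite{Loj} that bounded gradient trajectories of analytic functions have finite length. It has been extended to definable and nonsmooth functions \cite{Kurdyka,BDLS}, to uniform bounds \cite{DAcunto}, to sweeping processes \cite{Sweeping} and, by Haraux \& Jendoubi \cite{Haraux}, to damped second order equations. For the unconstrained integrand $e^{-\varrho t}(\frac12|\dot x|^2+W(x))$ the Euler equation is $\ddot x-\varrho\dot x=\nabla W(x)$. This special case is within reach of the Lyapunov method of \cite{Haraux}, and we claim no novelty for it. For a merely measurable weight the energy is not monotone, and with state constraints there need not be a usable Euler equation.

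We therefore use no necessary conditions. Given a long trajectory, we construct a competitor that is {\it at every instant} slower and at no higher potential. Such a competitor is better for all weights at once. This gives the finite length theorem for holonomic systems in Section~\ref{SecLength}. In Section~\ref{SecChar} we show that, for control sets with the origin in their interior, holonomy cannot be dispensed with. Dinh, Kurdyka \& Orro \cite{DKO} found horizontal gradient trajectories of infinite length; see also \cite{DK}. We construct a convergent optimal trajectory of infinite length for {\it every} non-involutive analytic distribution. Section~\ref{SecUniform} gives, for reversible systems on a compact part of an integral manifold, one bound for all finite and infinite horizons. We know of no earlier finite length theorem, or uniform bound, for general weights.

Time-dependent potentials and state constraints are not treated. For control sets with the origin on their boundary we obtain a sufficient condition only.

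\section{The Problem}
On an open set $\Omega\subseteq\R^n$ we study
\begin{eqnarray}
&& \label{P1} J\big(x(\cdot),u(\cdot)\big)=\int_0^\infty \omega(t)\big[W\big(x(t)\big)+F\big(x(t),u(t)\big)\big]\,dt\to\inf,\\
&& \label{P2} \dot x(t)=G\big(x(t)\big)u(t),\\
&& \label{P3} h_0\big(x(0)\big)=0,\qquad \lim_{t\to\infty}h_1\big(x(t)\big)=0,\\
&& \label{P4} u(t)\in U\subset\R^m,\\
&& \label{P5} g_j\big(x(t)\big)\le0\quad\mbox{for all }t\in\R_+,\quad j=1,\dots,l.
\end{eqnarray}
A {\it weight} $\omega$ is an integrable function that is positive almost everywhere. The potential $W$, the functions $g_j$ and the $n\times m$ matrix $G$ are real analytic on $\Omega$, and $G(x)$ has rank $m$ everywhere. The set $U$ is compact and contains $0$. The maps $h_0,h_1$ and $F:\Omega\times\R^m\to\R$ are continuous, and $F(x,0)=0$. The right endpoint is {\it free} if $h_1=0$.

A process is {\it admissible} if $u(\cdot)$ is measurable, $x(\cdot)$ is locally absolutely continuous with values in a compact subset of $\Omega$, and (\ref{P2})--(\ref{P5}) hold. Thus admissible processes are bounded, and $J$ is finite on them. An admissible process $(x_*,u_*)$ is a {\it global minimizer} if no admissible process has a smaller cost. It is a {\it strong local minimizer} if this holds among the admissible processes with $\|x-x_*\|_\infty\le\varepsilon$, for some $\varepsilon>0$.

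Put $\varphi(x,u)=G(x)u$. The hypotheses of \cite{Tauchnitz,Tauchnitz2} are
\begin{equation}\label{S1}
\int_0^\infty|\varphi(x_*,u_*)|\,dt<\infty,\qquad\int_0^\infty|\varphi_x(x_*,u_*)|\,dt<\infty,
\end{equation}
and the existence, for each $\delta>0$, of a time $T$ with
\begin{equation}\label{S2}
\int_T^\infty\big|\varphi(x,u_*)-\varphi(x',u_*)-\varphi_x(x_*,u_*)(x-x')\big|\,dt\le\delta\|x-x'\|_\infty
\end{equation}
for all Lipschitz functions $x,x'$ in a fixed uniform neighbourhood of $x_*$. The integrands in (\ref{S1}) are at most $C|u_*|$, and the one in (\ref{S2}) is at most $C|u_*||x-x'|$. Also $|u_*|\le C|\dot x_*|$, because $G$ is injective. Hence (\ref{S1}) and (\ref{S2}) hold if and only if $x_*$ has {\it finite length}, $\int_0^\infty|\dot x_*|\,dt<\infty$.

\begin{remark}
Among autonomous control-affine systems $\varphi=f_0(x)+G(x)u$, only driftless ones can satisfy these hypotheses. Indeed, let $\bar x=\lim x_*(t)$ and take $x'=x_*$, $x=x_*+d$ with a small constant vector $d$. Then $\varphi(x_*+d,u_*)$ is integrable. If $\bar u$ is a cluster point of the means of $u_*$ over the intervals $[k,k+1]$, it follows that $f_0(\bar x+d)+G(\bar x+d)\bar u=0$. So $\varphi=G(x)(u-\bar u)$ near $\bar x$. \hfill$\square$
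\end{remark}

We use the following two conditions.
\begin{enumerate}
\item[(A)] $F$ is an {\it adjustment cost}: for each compact $X\subset\Omega$ there are $c,C,q>0$ with $c|u|^q\le F(x,u)\le C|u|^q$ on $X\times U$.
\item[(H)] The system is {\it holonomic near} a compact set $Q\subset\Omega$: there are an open neighbourhood $\Omega'\subseteq\Omega$ of $Q$, analytic functions $\zeta_1,\dots,\zeta_k$ on $\Omega'$, $k\ge0$, and a number $\beta>0$ such that the cones $K(x)=\{v\,|\,\zeta_i'(x)v\le0,\ i=1,\dots,k\}$ satisfy
$$\{v\in K(x)\,|\,|v|\le\beta\}\subseteq G(x)U\subseteq K(x),\qquad x\in\Omega'.$$
\end{enumerate}
In (H), the only restriction on slow motions is that the stocks $\zeta_i$ cannot grow. No rank condition is imposed on the $\zeta_i$. The condition holds with $k=0$ if $m=n$ and $0\in\inter U$. It holds with linear $\zeta_i$ if $G$ is constant and $U$ is a polytope. It also holds near each point if $0\in\inter U$ and the distribution $\im G$ is involutive: take the local analytic first integrals from the Frobenius theorem, with both signs.

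Under (A), for each compact $X\subset\Omega$ and each $\beta>0$ there is a number $\kappa\in(0,1]$ such that, for all $x,y\in X$ and $u,w\in U$,
\begin{equation}\label{kappa}
\kappa|G(x)u|\le\beta,\qquad\quad |G(y)w|\le\kappa|G(x)u|\ \Longrightarrow\ F(y,w)\le\tfrac12F(x,u).
\end{equation}
This follows because $|G(x)u|$ is comparable to $|u|$ on $X$. The number $\kappa$ does not depend on $\omega$ or $W$.

\section{Summability of Optimal Processes}\label{SecLength}
\subsection{The Finite Length Theorem}
\begin{theorem}[Finite length]\label{ThmLength}
Assume {\rm(A)}. Let $(x_*,u_*)$ be admissible, and let the system be holonomic near the set $Q$ of cluster points of $x_*(t)$ as $t\to\infty$. Suppose that
\begin{enumerate}
\item[(a)] $(x_*,u_*)$ is a strong local minimizer and $x_*(t)$ converges as $t\to\infty$, or
\item[(b)] $(x_*,u_*)$ is a global minimizer and the right endpoint is free.
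\end{enumerate}
Then $x_*$ has finite length, so that {\rm(\ref{S1})} and {\rm(\ref{S2})} hold. Moreover, with $\bar x=\lim x_*(t)$ there are $C>0$ and $\theta\in(0,1)$ such that, for all large $t$, we have $W(x_*(t))\ge W(\bar x)$ and
\begin{equation}\label{tail}
\int_t^\infty|\dot x_*(s)|\,ds\le C\big[W\big(x_*(t)\big)-W(\bar x)\big]^\theta.
\end{equation}
\end{theorem}

If the boundary condition prescribes the limit of the state, then the convergence required in (a) is part of admissibility.

\begin{example}
Consider $n$ capital stocks $x_i>0$ with $\dot x_i=u_ix_i$. Let $u_i\in[-1,1]$ in the reversible sectors and $u_i\in[0,1]$ in the irreversible ones. Then (H) holds with $\zeta_i=-x_i$ for the irreversible sectors. The theorem applies to $F=|u|^2$, to any analytic $W$ and $g_j$, and to any Weibull weight $\omega(t)=t^{\alpha-1}e^{-t^\alpha}$, $\alpha>0$. \hfill$\square$
\end{example}

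\begin{example}[Convergence is needed in (a)]
Let $\dot x=u$, $|u|\le1$, $|x|\le1$, $x(0)=0$, $W=1-x^2$ and $F=u^2$, with free right endpoint. For $k\ge1$ let $B_k=[5k-5,5k)$, and let $E_k=[5k-3,5k-2]$ have midpoint $t_k$. Put $\omega=2^{-k}$ on $E_k$ and $\omega=2^{-k}/100$ on $B_k\setminus E_k$. By the Arzel\`a--Ascoli theorem and lower semicontinuity, $J$ has a minimizer $x_*$ under the additional conditions $(-1)^kx(t_k)\ge0$, $k\ge1$.

Suppose $|x_*(t_k)|<\frac12$. Then $W(x_*)\ge\frac7{16}$ on $[t_k-\frac14,t_k+\frac14]$, so the cost on $B_k$ is at least $\frac7{32}2^{-k}$. Moving to $(-1)^k$, resting there on $E_k$ and then returning to $x_*(5k)$ costs at most $\frac8{100}2^{-k}$, a contradiction. Hence $(-1)^kx_*(t_k)\ge\frac12$ for all $k$. Every trajectory within distance $\frac12$ of $x_*$ satisfies the additional conditions. So $x_*$ is a strong local minimizer without a limit. \hfill$\square$
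\end{example}

\begin{example}[Smoothness cannot replace analyticity]
For gradient flows this is classical \cite{Palis}. Let $\phi(s)=e^{-1/s}$ and $k(s)=s\sin(1/s)$. Put $V=0$ for $x_1\le0$ and
$$V(x)=\int_0^{x_1}\phi\,(1+k'^2)\,ds+\phi(x_1)k'(x_1)\big(x_2-k(x_1)\big)\quad\mbox{for }x_1>0.$$
Then $V\in C^\infty(\R^2)$, and $\nabla V=\phi\cdot(1,k')$ on the graph of $k$. A solution of $\dot x=-\nabla V(x)$ therefore runs along this graph into the origin and has infinite length. Take $\dot x=u$, $|u|\le1$, $F=\frac12|u|^2$, $\omega=e^{-t}$ and $W=V+\frac12|\nabla V|^2$. For every admissible process,
$$J=V(x(0))+\tfrac12\int_0^\infty e^{-t}|u+\nabla V(x)|^2\,dt.$$
So that solution, started close to the origin, is a global minimizer for its initial point. \hfill$\square$
\end{example}

\subsection{The Proof of the Finite Length Theorem}
In case (a), let $\varepsilon$ be a radius of local optimality, so small that the ball $X_0=\{|x-\bar x|\le\varepsilon/2\}$ lies in $\Omega'$. In case (b), let $X_0\subset\Omega'$ be a finite union of closed balls with $Q\subset\inter X_0$. From some time $T_0$ on, $x_*(t)\in X_0$, and the functions $\zeta_i(x_*(t))$ are nonincreasing and bounded. After subtracting constants from $\zeta_i$ and $W$ we have
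$$\lim_{t\to\infty}\zeta_i\big(x_*(t)\big)=0,\qquad\liminf_{t\to\infty}W\big(x_*(t)\big)=0.$$
The set
$$X=\{x\in X_0\,|\,g_j(x)\le0,\ \zeta_i(x)\ge0\ \mbox{for all }i,j\}$$
is compact and subanalytic, and it contains $x_*(t)$ for $t\ge T_0$. Choose $\kappa$ as in (\ref{kappa}).

Call a curve in $X$ {\it monotone} if all $\zeta_i$ are nonincreasing along it. By (H), a monotone curve $y$ with Lipschitz constant $\beta$ is a trajectory. Its control is the measurable function $w=(G^TG)^{-1}G^T\dot y$, which takes values in $U$.

We apply Lemma~\ref{LemOneSided} to $\Phi=W$. It gives $\delta>0$ and $\theta\in(0,1)$ with the following property. Put $\Psi=\frac2\theta W_+^\theta$, where $W_+=\max\{W,0\}$. If $x\in X$, $W(x)\le\delta$ and all $\zeta_i(x)\le\delta$, then there is a monotone $1$-Lipschitz curve $\sigma:\R_+\to X$ of length at most $\Psi(x)$ with
\begin{equation}\label{desc}
\sigma(0)=x,\qquad\Psi\big(\sigma(s)\big)\le\big(\Psi(x)-s\big)_+.
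\end{equation}
In case (a) we also apply the lemma to $\Phi=|x-\bar x|$. After decreasing $\delta$, every $x\in X$ with $|x-\bar x|\le\delta$ and all $\zeta_i(x)\le\delta$ can be joined to $\bar x$ by a monotone rectifiable curve in $X$.

Fix $T_1\ge T_0$ such that $\zeta_i(x_*(t))\le\delta$ for all $t\ge T_1$ and all $i$. In case (a) require also $|x_*(t)-\bar x|+\Psi(x_*(t))\le\delta$ for $t\ge T_1$. Put $r(t)=\int_0^t|\dot x_*|\,ds$.

\medskip\noindent{\bf Step 1: Comparison.} {\it Let $t_0\ge T_1$. Let $\sigma:\R_+\to X$ be a monotone $1$-Lipschitz curve that starts at $x_*(t_0)$ and has length at most $\Psi(x_*(t_0))$. Put
\begin{equation}\label{comp}
y(t)=x_*(t)\ \mbox{ for }t\le t_0,\qquad y(t)=\sigma\big(\kappa[r(t)-r(t_0)]\big)\ \mbox{ for }t\ge t_0.
\end{equation}
If $W(y(t))\le W(x_*(t))$ for all $t\ge t_0$, then $u_*=0$ almost everywhere on $[t_0,\infty)$.}

After $t_0$ the curve $y$ is monotone and $|\dot y|\le\kappa|\dot x_*|\le\beta$. Hence it is a trajectory with a control $w$, and (\ref{kappa}) gives
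\begin{equation}\label{gain}
J(y,w)\le J(x_*,u_*)-\frac12\int_{t_0}^\infty\omega\,F(x_*,u_*)\,dt.
\end{equation}
It suffices to show that $J(y,w)\ge J(x_*,u_*)$. In case (b) this holds because $(y,w)$ is admissible.

In case (a) the process may violate the boundary condition at infinity. However, for $T\ge t_0$ we have $|y(T)-\bar x|\le\delta$ and $\zeta_i(y(T))\le\delta$. Follow $y$ until time $T$, then move with speed $\beta$ along a monotone curve in $X$ to $\bar x$, and rest there. This process is admissible and stays within distance $\varepsilon$ of $x_*$. Its cost is thus at least $J(x_*,u_*)$. Since $W+F$ is bounded on $X\times U$, its cost differs from $J(y,w)$ by $O(\int_T^\infty\omega\,dt)$. Let $T\to\infty$.

\medskip\noindent{\bf Step 2: The potential is nonnegative.} Suppose $W(x_*(t))<0$ for some $t\ge T_1$. Since the lower limit of $W\circ x_*$ is zero, this function attains a negative minimum over $[T_1,\infty)$ at some $t_0$. Step 1 with constant $\sigma$ shows that $x_*$ is constant after $t_0$. Then the lower limit is negative, a contradiction. So $W(x_*(t))\ge0$ for $t\ge T_1$.

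\medskip\noindent{\bf Step 3: The time of departure.} Let $t_1\ge T_1$ with $W(x_*(t_1))\le\delta$. Such times exist. Put
$$\Theta(t)=\Psi\big(x_*(t)\big)+\kappa r(t).$$
We claim that $\kappa r(\infty)\le\Theta(t_1)$. If not, then $\liminf_{t\to\infty}\Theta(t)>\Theta(t_1)$, and $\Theta$ attains its minimum over $[t_1,\infty)$ at some $t_0$. Since $r$ is nondecreasing, $\Psi(x_*(t_0))\le\Psi(x_*(t_1))$, and so $W(x_*(t_0))\le\delta$. Take $\sigma$ from (\ref{desc}) with $x=x_*(t_0)$, and $y$ from (\ref{comp}). For $t\ge t_0$ the inequality $\Theta(t)\ge\Theta(t_0)$ gives
$$\Psi\big(y(t)\big)\le\Big(\Psi\big(x_*(t_0)\big)-\kappa[r(t)-r(t_0)]\Big)_+\le\Psi\big(x_*(t)\big).$$
By Step 2 this implies $W(y(t))\le W(x_*(t))$. Step 1 now yields
$$\kappa r(\infty)=\kappa r(t_0)\le\Theta(t_0)\le\Theta(t_1),$$
a contradiction. The claim is proved, and it reads
$$\int_{t_1}^\infty|\dot x_*|\,dt\le\frac{2}{\kappa\theta}\,W\big(x_*(t_1)\big)^\theta.$$
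In particular $x_*$ has finite length and a limit $\bar x$ with $W(\bar x)=0$. Therefore every large $t_1$ is allowed, which gives (\ref{tail}). \hfill$\blacksquare$

\subsection{On the Maximum Principle}
Let $H=\langle p,G(x)u\rangle-\lambda_0\omega(t)[W(x)+F(x,u)]$. The result of Tauchnitz (\cite[Theorem 4.1]{Tauchnitz}, \cite[Theorem 2.7]{Tauchnitz2}) gives the conditions below for strong local minimizers that satisfy (\ref{S1}) and (\ref{S2}), when the data are continuously differentiable in $x$. Theorem~\ref{ThmLength} supplies these two hypotheses.

\begin{corollary}
In the situation of Theorem~\ref{ThmLength}, let $F_x$, $h_0'$ and $h_1'$ exist and be continuous. Put $x_*(\infty)=\bar x$. Then there are $\lambda_0\ge0$, vectors $l_0,l_1$, a function $p$, and finite nonnegative measures $\mu_j$ on $[0,\infty]$ concentrated on $\{t\,|\,g_j(x_*(t))=0\}$, not all zero, such that
$$p(t)=-h_1'(\bar x)^Tl_1+\int_t^\infty H_x\,ds-\sum_{j=1}^l\int_{[t,\infty]}\nabla g_j(x_*)\,d\mu_j,\qquad p(0)=h_0'\big(x_*(0)\big)^Tl_0,$$
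and $u_*(t)$ maximizes $H$ over $U$ for almost all $t$. Here $H$ and $H_x$ are evaluated along $(x_*,p)$, and $H_x$ at $u_*$.
\end{corollary}

\section{The Systems with Automatic Summability}\label{SecChar}
\subsection{Necessary and Sufficient Conditions}
In this section (A) and (H) are not assumed. Instead, $U$ is convex with $0\in\inter U$, the function $F$ is analytic, and $F_{uu}$ is positive definite on $\Omega\times U$.

We say that {\it summability is automatic} for $(G,F,U)$ if every convergent strong local minimizer of (\ref{P1})--(\ref{P5}) has finite length, for every open subset of $\Omega$ as state domain, every weight, all analytic $W$ and $g_j$ on that subset, and all boundary conditions.

\begin{theorem}[Characterization]\label{ThmChar}
Summability is automatic if and only if
\begin{enumerate}
\item[(i)] the distribution $\im G$ is involutive, and
\item[(ii)] $F_u(x,0)=0$ for all $x\in\Omega$.
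\end{enumerate}
If {\rm(ii)} holds and {\rm(i)} fails, then for each $\varrho>0$ there is a counterexample with $\omega=e^{-\varrho t}$, free right endpoint and no state constraints. It is a convergent global minimizer on its state domain, and $|u_*(t)|$ lies between two positive multiples of $1/(1+t)$.
\end{theorem}

By convexity, (ii) says that $u=0$ is the cheapest control at every state. The mechanism behind the last assertion can be seen in closed form.

\begin{example}[The nonholonomic integrator]
Let $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1u_2-x_2u_1$, with $|u|\le1$, $F=\frac12|u|^2$ and $\omega=e^{-\varrho t}$. Write $R^2=x_1^2+x_2^2$ and put
$$V=x_3\big(1+\tfrac12R^2\big),\qquad W=\varrho V+\tfrac12|G^T\nabla V|^2.$$
Then $J=V(x(0))+\frac12\int_0^\infty e^{-\varrho t}|u+G^T\nabla V|^2dt$. The feedback $u=-G^T\nabla V$ gives
$$\dot R=-x_3R,\qquad\dot x_3=-R^2\big(1+\tfrac12R^2\big),\qquad|u|\ge R.$$
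The surface $x_3=R\,(1+R^2/4)^{1/2}$ is invariant, and on it $R(t)\sim1/t$. Each solution that starts on this surface with small $R>0$ is globally optimal for its initial point. It converges to the origin and has infinite length, although $G$, $F$ and $W$ are polynomials. \hfill$\square$
\end{example}

\subsection{The Proof of the Characterization}
If (ii) holds, then Taylor's formula gives (A) with $q=2$. If (i) holds, then (H) holds near every point. So sufficiency follows from Theorem~\ref{ThmLength}(a).

\medskip\noindent{\bf Necessity of (ii).} Suppose $F_u(x^0,0)e=1$ for some $x^0\in\Omega$ and $e\in\R^m$. Choose analytic coordinates $(\xi,\xi')$ centred at $x^0$ in which $G(x)e=\partial/\partial\xi$, and impose the state constraint $|\xi'|^2\le0$. Admissible controls then have the form $u=ve$. Here $v=\dot\xi$ lies in a compact interval $I$ with $0\in\inter I$. With $W=-\xi+b\xi^2$ the integrand is $\omega L$, where
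$$L(\xi,v)=-\xi+b\xi^2+F\big((\xi,0),ve\big).$$
On a small state domain $L_{vv}$ has a positive lower bound for $v\in I$, and the second derivatives of the last term are bounded. So $L$ is jointly convex for large $b$. Moreover $L_v(0,0)=1$ and $L_\xi(0,0)=-1$.

Put $\xi_*(t)=\sin t/(t+t_0)$ and $P(t)=L_v(\xi_*,\dot\xi_*)$, and define
$$\varrho(t)=\frac{\dot P(t)-L_\xi(\xi_*,\dot\xi_*)}{P(t)},\qquad\omega(t)=\exp\Big(-\int_0^t\varrho\,ds\Big).$$
For large $t_0$ we have $\dot\xi_*\in I$ and $\frac12\le\varrho\le2$, so $\omega$ is a weight. By construction $\frac d{dt}(\omega P)=\omega L_\xi$. Convexity gives
$$\omega\big[L(\xi,\dot\xi)-L(\xi_*,\dot\xi_*)\big]\ge\frac d{dt}\big[\omega P\,(\xi-\xi_*)\big].$$
Integration shows that $\xi_*$ is optimal for the initial value $0$. It converges and has infinite length.

\medskip\noindent{\bf Necessity of (i).} We may now assume (ii). Let $f_1,\dots,f_m$ be the columns of $G$, regarded as derivations, and let involutivity fail at $x=0$. After a linear change of the control, $F_{uu}(0,0)$ is the identity. There is a covector $\lambda$ that annihilates all $f_i(0)$ and for which the skew matrix $S_{ij}=\lambda[f_j,f_i](0)$ is not zero. After an orthogonal change of the control, $S$ is block diagonal with a nonzero first block of size two. Choose linear coordinates with $f_i(0)=e_i$ and $\lambda x=x_n$, and put $z=(x_{m+1},\dots,x_n)$.

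\medskip\noindent{\it Step 1: From a function $V$ to a control problem.} Let
$$V(x)=x_n+\frac12\sum_{i,j\le m}\Gamma_{ij}x_ix_j+\frac12\ell(z)(x_1^2+x_2^2).$$
The symmetric matrix $\Gamma$ and the linear form $\ell$ will be chosen below. Put $a=G^T\nabla V$, so that $a_i=f_iV$ and $a(0)=0$. Near $x=0$ the equation $F_u(x,u)+a(x)=0$ has an analytic solution $\hat u(x)\in\inter U$, with
$$\hat u=-F_{uu}(x,0)^{-1}a+O(|a|^2).$$
Define $W=\varrho V-F(x,\hat u)-\langle a,\hat u\rangle$ on a small neighbourhood of $0$, which we take as state domain. By convexity $W+F(x,u)\ge\varrho V-\langle a,u\rangle$, with equality for $u=\hat u$. Along a process, $e^{-\varrho t}$ times the right side equals $-\frac d{dt}(e^{-\varrho t}V)$. Hence $J\ge V(x(0))$, with equality for the solutions of
\begin{equation}\label{loop}
\dot x=G(x)\hat u(x)
\end{equation}
that remain in a compact part of the state domain. These solutions are global minimizers for their initial points. It remains to find one that converges and has $|a|$ of order $1/t$.

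\medskip\noindent{\it Step 2: The choice of $V$.} Let $B_{ij}=f_jf_iV$. The skew part of $B(0)$ is $\frac12S$. Its symmetric part is $\Gamma$ plus a matrix that does not depend on $\Gamma$ or $\ell$. Choose $\Gamma$ so that
$$B(0)=\tfrac12S+\mathrm{diag}(0,0,1,\dots,1).$$
This matrix is invertible and equals $(\partial a_i/\partial x_j)(0)$, $i,j\le m$. So $(a,z)$ are analytic coordinates near $0$. In them, (\ref{loop}) takes the form
$$\dot a=-M(z)a+O(|a|^2),\qquad\dot z=N(z)a+O(|a|^2),$$
where $M(z)$ is the value of $BF_{uu}(\cdot,0)^{-1}$ at the point $a=0$ with coordinate $z$. Also
\begin{equation}\label{Vdot}
\dot V=\langle a,\hat u\rangle=-\big(1+O(|x|)\big)|a|^2.
\end{equation}
The matrix $-M(0)=-B(0)$ has a simple pair of nonzero imaginary eigenvalues, which belongs to the first block. All its other eigenvalues have real part $-1$. The pair continues analytically to $\mu(z)\pm i\nu(z)$. Since $M(0)$ is block diagonal,
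$$2\mu'(0)=-(M_{11}+M_{22})'(0).$$
The cubic term of $V$ changes $a$ by $O(|x|^2)$, so it does not affect the tangent space of $\{a=0\}$ at $0$. It changes $B$ by $\ell(z)\,\mathrm{diag}(1,1,0,\dots,0)+O(|x|^2)$. It therefore adds $-\ell$ to $\mu'(0)$. We choose $\ell$ so that
\begin{equation}\label{mu}
\mu(z)=-x_n+O(|z|^2).
\end{equation}
This is the hyperbolic type of Hopf bifurcation without parameters studied by Fiedler, Liebscher \& Alexander \cite{Fiedler}. We construct the one orbit we need directly.

\medskip\noindent{\it Step 3: A normal form.} Replace $z$ by $z+N(z)M(z)^{-1}a$, keeping the name $z$. This changes nothing on $\{a=0\}$. Now $\dot z=O(|a|^2)$, and the equation for $a$ keeps its form. Write $V=V_0(z)+\langle V_1(z),a\rangle+O(|a|^2)$. Then $\dot V=-\langle V_1,Ma\rangle+O(|a|^2)$, so (\ref{Vdot}) forces $V_1=0$. By (\ref{mu}), $V_0+\mu=O(|z|^2)$. The function $Z=V-V_0(z)-\mu(z)$ therefore satisfies
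\begin{equation}\label{Z}
Z=-\mu(z)+O(|a|^2),\qquad\dot Z=-\big(1+O(|x|)\big)|a|^2.
\end{equation}
Make a linear change of $a$ that depends analytically on $z$, is the identity at $z=0$, and brings $M(z)$ to block diagonal form. This gives coordinates $w\in\mathbb C$ and $y\in\R^{m-2}$ with
$$\dot w=\big(\mu(z)+i\nu(z)\big)w+O(|a|^2),\qquad\dot y=-M_2(z)y+O(|a|^2),$$
where $\langle y,M_2(0)y\rangle=|y|^2$. For $m=2$ there is no $y$.

The monomials $w^j\bar w^k$ with $j+k=2$ are nonresonant, because $(j-k-1)\nu(0)\ne0$. Adding a quadratic polynomial in $w,\bar w$ to $w$ removes them from the first equation at $z=0$. Its remainder becomes
$$O\big(|w|^3+|z||w|^2+|w||y|+|y|^2\big).$$
Put $r=|w|$. Fix first a small $\epsilon>0$ and then a small neighbourhood of $0$. In this neighbourhood, on the cone $|y|\le\epsilon r$, $r>0$, we obtain from (\ref{Z})
\begin{equation}\label{rZ}
\dot r=(-Z+\vartheta_1r)\,r,\qquad\dot Z=-(1+\vartheta_2)\,r^2,\qquad|\dot z|\le Cr^2,
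\end{equation}
with $|\vartheta_1|,|\vartheta_2|\le\frac14$. On the boundary of the cone, $\frac d{dt}\log(|y|/r)=-1+O(|x|/\epsilon)<0$. The points with $a=0$ are equilibria and cannot be reached in finite time. So a solution cannot leave the cone while it stays in the neighbourhood.

\medskip\noindent{\it Step 4: Shooting.} The ratio $\chi=Z/r$ satisfies
$$\dot\chi=r\,(\chi^2-\vartheta_1\chi-1-\vartheta_2).$$
This is positive at $\chi=2$ and negative at $\chi=\frac12$. Fix a small $r_0>0$. By (\ref{mu}) and (\ref{Z}) there is an arc of initial points with $w=r_0$, $y=0$ and $z=O(r_0)$ along which $\chi$ runs from $\frac12$ to $2$.

As long as $\frac12\le\chi\le2$, the function $Z$ is positive and decreasing. Thus $r\le2Z\le4r_0$ and $\int r^2dt\le\frac43Z(0)$. Hence $z=O(r_0)$, and the solution stays in a compact part of the neighbourhood. The initial points whose solutions leave the strip $\frac12\le\chi\le2$ through its upper side, and those that leave through its lower side, form two disjoint, nonempty, relatively open subsets of the arc. By connectedness some solution never leaves.

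Along this solution $-\dot Z$ is comparable to $Z^2$ by (\ref{rZ}). Consequently $Z$, $r$, $|a|$ and $|\hat u|$ are all comparable to $1/(1+t)$. Since $\dot z=O(r^2)$ is integrable, the solution converges. It has infinite length. \hfill$\blacksquare$

\section{Problems with Finite and Infinite Horizon}\label{SecUniform}
\subsection{A Bound for All Horizons and All Weights}
We return to adjustment costs and assume $0\in\inter U$. Let $X\subset\Omega$ be a compact subanalytic set contained in an embedded $m$-dimensional integral manifold of $\im G$. For a fully actuated system, $m=n$, the last requirement is void. Choose $\beta>0$ so that $G(x)U$ contains the ball of radius $\beta$ in $\im G(x)$ for all $x\in X$, and choose $\kappa$ as in (\ref{kappa}).

\begin{theorem}[Uniform bound]\label{ThmUniform}
Under {\rm(A)} and these assumptions there is a number $\Lambda$, depending only on $X$ and $W$, with the following property. Let $\omega$ be any weight on any compact interval $[t_0,t_1]$. If $(x_*,u_*)$ minimizes $\int_{t_0}^{t_1}\omega\,[W+F]\,dt$ among the processes with values in $X$ and the same endpoints, then
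$$\int_{t_0}^{t_1}|\dot x_*|\,dt\le\Lambda/\kappa.$$
If $X=\{|x|\le R,\ g_1\le0,\dots,g_l\le0\}$, and $W$ and the $g_j$ are polynomials of degree at most $d$, one can take $\Lambda=C(n,l,d)\,R$, whatever the coefficients.
\end{theorem}

For example, $\kappa=\frac12$ is allowed if $\dot x=u$, $F=|u|^2$ and $U$ is a ball about $0$.

Let $J_T$ denote the cost over $[0,T]$. The weakest of the optimality notions compared in \cite[Section 5]{Tauchnitz} is Halkin's sporadically catching up optimality \cite{Halkin}. It requires
$$\limsup_{T\to\infty}\big[J_T(x,u)-J_T(x_*,u_*)\big]\ge0$$
for all admissible $(x,u)$, and it makes sense for locally integrable $\omega$. An improvement between two finite times with unchanged endpoints preserves (\ref{P3}) and contradicts this inequality. We obtain:

\begin{corollary}
Let the assumptions of Theorem~\ref{ThmUniform} hold for the set $X$ defined by {\rm(\ref{P5})}. Let $\omega$ be locally integrable and positive almost everywhere, and let the boundary conditions be arbitrary. Then all sporadically catching up optimal trajectories, and all global minimizers of the problems truncated at a finite time $T$, have length at most $\Lambda/\kappa$.
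\end{corollary}

This is a turnpike property that needs no distinguished steady state. However long the horizon and however irregular the weight, there are at most $\Lambda/(\kappa\epsilon)$ disjoint time intervals over which the optimal state moves by $\epsilon$.

\subsection{The Proof of the Uniform Bound}
Call a continuous curve $\gamma:I\to X$ on a compact interval {\it reducible} if there are $a<b$ in $I$ and a $1$-Lipschitz curve $\eta:[a,b]\to X$ with
$$\eta(a)=\gamma(a),\qquad\eta(b)=\gamma(b),\qquad W\big(\eta(r)\big)\le W\big(\gamma(r)\big)\quad\mbox{on }[a,b].$$

\begin{lemma}\label{LemShortcut}
There is a number $\Lambda$, depending only on $X$ and $W$, such that every continuous curve in $X$ defined on an interval of length at least $\Lambda$ is reducible. In the polynomial case one can take $\Lambda=C(n,l,d)R$.
\end{lemma}

\noindent{\bf Proof} Take $c_0<\dots<c_N$, $\psi$ and $A$ from Lemma~\ref{LemTalweg}, and put $\Psi=\psi\circ W$. By (T4) in Appendix~\ref{AppTools}, each set $S_i=\{x\in X\,|\,W(x)\le c_i\}$ has at most $M$ components, and two points of a component can be joined in it by a curve of length at most $D$. Define
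$$\Lambda_N=0,\qquad\Lambda_i=(M+1)\Lambda_{i+1}+M(4A+D+1).$$
We prove the following statement by downward induction on $i$: {\it if $\gamma$ is irreducible, every closed subinterval of its domain of length $\Lambda_i$ contains a point at which $W\circ\gamma<c_i$.} For $i=N$ this holds because $W<c_N$ on $X$. For $i=0$ it proves the lemma with $\Lambda=\Lambda_0$, because $c_0=\min_XW$.

Assume the statement for $i+1$. Suppose $\gamma$ is irreducible and $W\circ\gamma\ge c_i$ on an interval $I$ of length $\Lambda_i$. Choose $M+1$ subintervals of length $\Lambda_{i+1}$, separated by gaps of length $4A+D+1$. The $j$-th of them contains a point $\rho_j$ with $W(\gamma(\rho_j))<c_{i+1}$. As in Ekeland's principle \cite{Ekeland}, let $r_j$ minimize $\Psi(\gamma(r))+|r-\rho_j|$ over $I$. Then $|r_j-\rho_j|\le A$ and $W(\gamma(r_j))<c_{i+1}$. By the triangle inequality,
\begin{equation}\label{eke}
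\Psi\big(\gamma(r)\big)\ge\max\big\{\psi(c_i),\ \Psi\big(\gamma(r_j)\big)-|r-r_j|\big\},\qquad r\in I.
\end{equation}
Apply Lemma~\ref{LemDescent}, with $k=0$, to $(\Psi-\psi(c_i))_+$. It gives a $1$-Lipschitz curve $\sigma_j$ in $X$ that starts at $\gamma(r_j)$ and satisfies
$$\Psi\big(\sigma_j(s)\big)\le\max\big\{\psi(c_i),\ \Psi\big(\gamma(r_j)\big)-s\big\}.$$
In particular $\sigma_j(A)\in S_i$. Two of these $M+1$ points, with indices $j<j'$, lie in the same component of $S_i$. Moreover $r_{j'}-r_j\ge2A+D+1$. Put
$$\eta(r)=\sigma_j(r-r_j)\ \mbox{ on }[r_j,r_j+A],\qquad\eta(r)=\sigma_{j'}(r_{j'}-r)\ \mbox{ on }[r_{j'}-A,r_{j'}].$$
Join the two pieces inside $S_i$ with speed at most one. By (\ref{eke}) we have $\Psi\circ\eta\le\Psi\circ\gamma$ on $[r_j,r_{j'}]$. Since $\psi$ is strictly increasing, $\gamma$ is reducible, a contradiction.

In the polynomial case, rescale to $R=1$. Then $N$, $A$, $M$ and $D$ are bounded in terms of $n,l,d$ by Lemma~\ref{LemTalweg} and (T4). \hfill$\blacksquare$

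\medskip\noindent{\bf Proof of Theorem~\ref{ThmUniform}} Put $r(t)=\kappa\int_{t_0}^t|\dot x_*|\,ds$ and write $x_*=\gamma\circ r$ with $\gamma$ continuous. Suppose $r(t_1)>\Lambda$. Take $a<b$ and $\eta$ from Lemma~\ref{LemShortcut}, and choose times $t_a<t_b$ with $r(t_a)=a$ and $r(t_b)=b$. Replace $x_*$ on $[t_a,t_b]$ by $y=\eta\circ r$.

The curve $y$ lies in the integral manifold, and $|\dot y|\le\kappa|\dot x_*|\le\beta$. So $y$ is a trajectory with a control in $U$. Its potential is nowhere larger than that of $x_*$. By (\ref{kappa}) the cost drops by at least $\frac12\int_{t_a}^{t_b}\omega F(x_*,u_*)\,dt$. This number is positive because $a<b$, contrary to optimality. \hfill$\blacksquare$

\appendix
\section{Tools from Subanalytic Geometry}\label{AppTools}
We call a set or map {\it definable} if it is globally subanalytic. This includes semialgebraic sets, compact subanalytic sets, and the restrictions of analytic functions to compact subanalytic subsets of their domains. We use the following facts. For (T1) and (T2) see \cite{DriesMiller}.
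\begin{enumerate}
\item[(T1)] Sets given by first order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
\item[(T2)] A definable subset of $\R$ is a finite union of points and intervals. A definable function on an interval is analytic and monotone between finitely many points. In a definable family, the numbers of these points and intervals are bounded. A definable function on $(0,1)$ either vanishes near $0$ or is asymptotic to $\alpha c^q$ as $c\to0$, with $\alpha\ne0$ and $q$ rational.
\item[(T3)] (Puiseux's theorem with a parameter, Paw{\l}ucki \cite{Pawlucki}, combined with analytic cell decomposition.) Let $\xi(\tau,c)$ be a bounded definable map, defined for $\tau$ in an open interval and $0<c<c_0(\tau)$. Then there are an open subinterval $I$ and an integer $N\ge1$ such that $(\tau,s)\mapsto\xi(\tau,s^N)$, $s>0$, extends analytically to a neighbourhood of $I\times\{0\}$.
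\item[(T4)] (\cite{Teissier,Yomdin}) A compact subanalytic set has finitely many components. Two points of a component can be joined in it by a curve whose length is bounded by a constant of the set. For subsets of the unit ball given by weak polynomial inequalities, both bounds depend only on the dimension, the number of inequalities and their degrees.
\end{enumerate}
By (T2), bounded definable curves have finite length.

\section{Descent Curves}
Let $X\subset\R^n$ be compact and let $\zeta_1,\dots,\zeta_k$ be continuous functions on $X$, $k\ge0$. Write $y\preceq x$ if $\zeta_i(y)\le\zeta_i(x)$ for all $i$. The {\it slope} of a continuous function $\Phi$ on $X$ is
$$\slope\Phi(x)=\limsup_{y\to x,\ y\in X\setminus\{x\},\ y\preceq x}\frac{\big(\Phi(x)-\Phi(y)\big)_+}{|x-y|}\in[0,\infty].$$
It is zero if there are no such points $y$ near $x$.

A {\it descent curve} of $\Psi\ge0$ from $x$ is a $1$-Lipschitz curve $\sigma:\R_+\to X$ with the following properties. It starts at $x$, all $\zeta_i\circ\sigma$ are nonincreasing, it is constant on $[\Psi(x),\infty)$, and $\Psi(\sigma(s))\le(\Psi(x)-s)_+$ for all $s$.

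\subsection{The Construction}
The construction follows the idea of Drusvyatskiy, Ioffe \& Lewis \cite{DIL}, with the order $\preceq$ added.

\begin{lemma}\label{LemDescent}
Let $\Psi\ge0$ be continuous on $X$ and let $x\in X$. Suppose $\slope\Psi(z)>1$ for all $z\preceq x$ with $0<\Psi(z)\le\Psi(x)$. Then $\Psi$ has a descent curve from $x$.
\end{lemma}

\noindent{\bf Proof} We may assume $\Psi(x)>0$. Let $z\preceq x$ and $0\le a<\Psi(z)\le\Psi(x)$. Let $y$ minimize $\max\{\Psi(y),a\}+|y-z|$ over the compact set $\{y\in X\,|\,y\preceq z\}$. The minimum is at most $\Psi(z)$. If $\Psi(y)>a$, the slope condition gives $y'\preceq y$ with $a<\Psi(y')<\Psi(y)-|y'-y|$, contrary to minimality. Hence $\Psi(y)\le a$ and $|y-z|\le\Psi(z)-a$.

Put $h=\Psi(x)/p$ with an integer $p\ge1$. Repeating this step, we obtain points $x=y_0\succeq y_1\succeq\dots\succeq y_p$ with $\Psi(y_j)\le\Psi(x)-jh$ and $|y_{j+1}-y_j|\le h$. We take $y_{j+1}=y_j$ whenever $y_j$ is already low enough. The polygons that pass through $y_j$ at time $jh$ are $1$-Lipschitz. As $p\to\infty$, a subsequence converges uniformly on $[0,\Psi(x)]$. Each point of the limit curve is a limit of vertices, so all required properties pass to the limit. Extend the curve by a constant. \hfill$\blacksquare$

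\subsection{Two Inequalities of {\L}ojasiewicz Type}
For $k=0$ the next lemma is a form of the nonsmooth {\L}ojasiewicz inequality \cite{BDLS}. We need it for descents that do not increase the stocks $\zeta_i$.

\begin{lemma}\label{LemOneSided}
Let $X$ be compact and definable, let $\Phi,\zeta_1,\dots,\zeta_k$ be continuous and definable on $X$, and let $\zeta_i\ge0$. There are $\delta>0$ and $\theta\in(0,1)$ such that $\Psi=\frac2\theta\Phi_+^\theta$ has a descent curve from every $x\in X$ with $\Phi(x)\le\delta$ and all $\zeta_i(x)\le\delta$.
\end{lemma}

\noindent{\bf Proof} For $\tau,c\in(0,1)$ consider the definable function
$$\lambda(\tau,c)=\inf\{\slope\Phi(x)\,|\,x\in X,\ \Phi(x)=c,\ \zeta_i(x)\le\tau\mbox{ for all }i\}\in[0,\infty].$$
By (T2), the limit $b(\tau)=\lim_{c\to0}\lambda(\tau,c)/c$ exists in $[0,\infty]$.

Suppose $b(\tau)=\infty$ for some $\tau$. Then (T2) gives $\theta\in(0,1)$ and $\delta\in(0,\tau]$ with $\lambda(\tau,c)\ge c^{1-\theta}$ for $0<c\le\delta$. So $\slope\Psi\ge2$ wherever $0<\Phi\le\delta$ and all $\zeta_i\le\delta$, and Lemma~\ref{LemDescent} applies.

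It remains to exclude that $b(\tau)<\infty$ for all $\tau$. In that case (T1) gives a definable map $x(\tau,c)\in X$, $0<c<c_0(\tau)$, with
\begin{equation}\label{bad}
\Phi\big(x(\tau,c)\big)=c,\qquad\zeta_i\big(x(\tau,c)\big)\le\tau,\qquad\slope\Phi\big(x(\tau,c)\big)\le\big(b(\tau)+1\big)c.
\end{equation}
The limits $z_i(\tau)=\lim_{c\to0}\zeta_i(x(\tau,c))$ are definable and satisfy $0\le z_i(\tau)\le\tau$. By (T2) there is an interval $(0,\tau_1)$ on which each $z_i$ either vanishes identically or has a positive derivative.

Apply (T3) on this interval to the map with components $x$ and $\zeta_i\circ x$. We find $N$ and a continuity point $\tau_0$ of $b$ such that $x(\tau,s^N)$ and all $\zeta_i(x(\tau,s^N))$ extend analytically to a neighbourhood of $(\tau_0,0)$. Consider the curve
$$\eta(s)=x(\tau_0+Es,\,s^N)$$
with a large constant $E$. If $z_i'(\tau_0)>0$, then $\zeta_i\circ\eta$ has a positive derivative at $s=0$, once $E$ is large. If $z_i$ vanishes identically, then $\zeta_i\circ\eta$ is analytic, zero at $s=0$ and nonnegative for $s>0$. In both cases $\zeta_i\circ\eta$ is nondecreasing for small $s\ge0$. Thus $\eta(s')\preceq\eta(s)$ for small $0<s'<s$.

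The curve $\eta$ has a Lipschitz constant $L$ near $0$, and $\Phi(\eta(s))=s^N$. Therefore $\slope\Phi(\eta(s))\ge Ns^{N-1}/L$. By (\ref{bad}) this slope is $O(s^N)$, a contradiction as $s\to0$. \hfill$\blacksquare$

\medskip
The last lemma is the known talweg argument \cite{Kurdyka,DAcunto,BDLM}. We include the proof in order to keep track of the constants.

\begin{lemma}\label{LemTalweg}
Let $k=0$, let $X\ne\emptyset$ be compact and definable, and let $W$ be continuous and definable on $X$. There are numbers $\min_XW=c_0<\dots<c_N$ with $c_N>\max_XW$, and a continuous strictly increasing function $\psi:[c_0,c_N]\to[0,A]$, such that
$$\slope(\psi\circ W)(x)>1\quad\mbox{whenever }W(x)\notin\{c_0,\dots,c_N\}.$$
In the polynomial case of Theorem~\ref{ThmUniform} with $R=1$, the numbers $N$ and $A$ can be bounded in terms of $n,l,d$.
\end{lemma}

\noindent{\bf Proof} For $c\in W(X)$ let $\lambda(c)=\inf\{\slope W(x)\,|\,W(x)=c\}$. If $x(c)$ is a $C^1$ curve in $X$ with $W(x(c))=c$, then
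\begin{equation}\label{tal}
\slope W\big(x(c)\big)\ge1/|x'(c)|.
\end{equation}
Suppose $\lambda$ vanishes on an interval $(a,b)$. By (T1) we could choose a definable curve $x(c)$ with $W(x(c))=c$ and $\slope W(x(c))<c-a$. By (\ref{tal}) it would have infinite length, which is impossible. So $\lambda$ has finitely many zeros.

For the other $c\in W(X)$, choose $x(c)$ definably with $W(x(c))=c$ and $\slope W(x(c))\le2\lambda(c)$. Take $c_N=\max_XW+1$. Choose the remaining $c_i$ so that each interval $(c_i,c_{i+1})$ either misses $W(X)$, or is an interval on which $x(\cdot)$ is defined and $C^1$ with monotone coordinates. Put $x'=0$ on the intervals of the first kind, and define
$$\psi(c)=\int_{c_0}^c\Big(3|x'(s)|+\frac1{c_N-c_0}\Big)ds,\qquad A=\psi(c_N).$$
If $X$ lies in a ball of radius $R$, then $A\le1+6nNR$. On the intervals of the second kind, (\ref{tal}) gives $\psi'(c)\lambda(c)\ge\frac32$. This is the required bound for the slope.

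In the polynomial case, make the selection $x(c)$ definably in $c$ and the coefficients together. Then (T2) bounds $N$, and hence $A$. \hfill$\blacksquare$

\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}
\bibitem{BDLS} Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM J. Optim. 18, 556--572 (2007).
\bibitem{BDLM} Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Amer. Math. Soc. 362, 3319--3363 (2010).
\bibitem{Cristoferi} Cristoferi, R., Gravina, G.: Sharp interface limit of a multi-phase transitions model under nonisothermal conditions. arXiv:2001.06852 (2020).
\bibitem{DAcunto} D'Acunto, D., Kurdyka, K.: Bounds for gradient trajectories and geodesic diameter of real algebraic sets. Bull. London Math. Soc. 38, 951--965 (2006).
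\bibitem{Sweeping} Daniilidis, A., Drusvyatskiy, D.: Sweeping by a tame process. arXiv:1412.8581 (2014).
\bibitem{DK} Dinh, S.T., Kurdyka, K.: Horizontal gradient of polynomial functions for the standard Engel structure on $\R^4$. arXiv:1401.5399 (2014).
\bibitem{DKO} Dinh, S.T., Kurdyka, K., Orro, P.: Gradient horizontal de fonctions polynomiales. Ann. Inst. Fourier 59, 1999--2042 (2009).
\bibitem{DriesMiller} van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84, 497--540 (1996).
\bibitem{DIL} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Curves of descent. SIAM J. Control Optim. 53, 114--138 (2015).
\bibitem{Ekeland} Ekeland, I.: On the variational principle. J. Math. Anal. Appl. 47, 324--353 (1974).
\bibitem{Fiedler} Fiedler, B., Liebscher, S., Alexander, J.C.: Generic Hopf bifurcation from lines of equilibria without parameters: I. Theory. J. Differential Equations 167, 16--35 (2000).
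\bibitem{Halkin} Halkin, H.: Necessary conditions for optimal control problems with infinite horizons. Econometrica 42, 267--272 (1974).
\bibitem{Haraux} Haraux, A., Jendoubi, M.A.: Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. J. Differential Equations 144, 313--320 (1998).
\bibitem{Huang} Huang, Y., Kalise, D., Kouhkouh, H.: Non-convex global optimization as an optimal stabilization problem: dynamical properties. arXiv:2511.10815 (2025).
\bibitem{Kurdyka} Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48, 769--783 (1998).
\bibitem{Loj} {\L}ojasiewicz, S.: Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria 1982--1983, Univ. Bologna, 115--117 (1984).
\bibitem{Magill} Magill, M.J.P., Scheinkman, J.A.: Stability of regular equilibria and the correspondence principle for symmetric variational problems. Internat. Econom. Rev. 20, 297--315 (1979).
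\bibitem{Mitra} Mitra, T.: On optimal economic growth with variable discount rates: existence and stability results. Internat. Econom. Rev. 20, 133--145 (1979).
\bibitem{Palis} Palis, J., de Melo, W.: Geometric Theory of Dynamical Systems. Springer, New York (1982).
\bibitem{Pawlucki} Paw{\l}ucki, W.: Le th\'eor\`eme de Puiseux pour une application sous-analytique. Bull. Polish Acad. Sci. Math. 32, 555--560 (1984).
\bibitem{Tauchnitz} Tauchnitz, N.: Das Pontrjaginsche Maximumprinzip f\"ur nichtlineare Steuerungsprobleme mit unendlichem Zeithorizont unter Zustandsbeschr\"ankungen. arXiv preprint (2015), revised version of July 2018.
\bibitem{Tauchnitz2} Tauchnitz, N.: Pontryagin's maximum principle for infinite horizon optimal control problems with bounded processes and with state constraints. arXiv:2007.09692 (2020).
\bibitem{Teissier} Teissier, B.: Sur trois questions de finitude en g\'eom\'etrie analytique r\'eelle. Acta Math. 151, 39--48 (1983).
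\bibitem{Yomdin} Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Lecture Notes in Math. 1834, Springer, Berlin (2004).
\end{thebibliography}
\end{document}
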